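\documentclass[conference, onecolumn, 11pt]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{An Optimal Converse for Non-Comparative Fairness and Its Relation to Crowd-Auditing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-comparative fairness evaluates a machine-learning system by comparing each of its outcomes with the outcome that an auditor desires. Telukunta and Nadendla showed that a system within $\epsilon$ of a $(\kappa,\delta)$-individually fair auditor is $(\kappa,2\epsilon+\delta)$-individually fair. This does not tell us which systems have a fair auditor at all. We strengthen their result to a two-sided theorem whose loss has optimal order. Suppose that the outcomes of individuals who are $h$ similarity steps apart differ by at most $2\epsilon+h\delta$, a condition which is necessary for such an auditor to exist. Suppose also that there are at most $n$ distinct outcomes, which are either distributions over $k$ decisions or vectors in Euclidean $k$-space. For $\delta\le\epsilon$, $K\ge3$ and $n\ge2K$, we construct a $(\kappa,\delta')$-individually fair auditor within $K\epsilon$ of the system, where
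\[
\delta'=O\Big(\delta\sqrt{\min\{\epsilon/\delta,\ k,\ \ln n/\ln K\}}\Big).
\]
In particular, $\delta'=O(\sqrt{\epsilon\delta})$ for any number of individuals and decisions. We prove a lower bound that matches in all parameters simultaneously. It holds even if every batch of $r$ individuals has been approved by some fair auditor, however large $r$ is. For randomized decisions, we also show that $K=2$ is the threshold for such a converse, and that an additive loss of order $\epsilon$ in statistical parity is both sufficient and necessary.
\end{abstract}

\section{Introduction}
Machine-learning systems now assist in decisions on credit, hiring and bail, and their fairness is usually measured by comparisons. Individual fairness compares the outcomes of similar people \cite{dwork}, while group fairness compares statistics of protected groups \cite{hardt}. Since these notions can conflict \cite{chould,kmr}, system designers often turn to human auditors.

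Telukunta and Nadendla \cite{tn21} modelled an auditor as a map $f$ that assigns a desired outcome to each individual. They called a system $g$ \emph{$\epsilon$-noncomparatively fair} if it stays within $\epsilon$ of $f$. Their main result is that $g$ inherits the comparative fairness of $f$: the individual fairness parameter grows from $\delta$ to $2\epsilon+\delta$, and group disparities grow by $2M\epsilon$ under an $M$-Lipschitz assumption. Three difficulties arise when we try to turn this implication into an equivalence.

\begin{enumerate}[label=(\roman*)]
\item \emph{Existence of a Fair Auditor}: The converse in \cite[Proposition 2]{tn21} states that a system close to an unfair auditor is unfair. This is the contrapositive of the forward result with $f$ and $g$ exchanged, and the sequel \cite{tn22} has the same bounds. Mangold \emph{et al.} \cite{mangold} proved that group fairness is pointwise Lipschitz in the model. All these results begin with two nearby models. They do not show that a comparatively fair system is accepted by any auditor fairer than itself.

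\item \emph{Multiple Decisions}: For real-valued outcomes, McShane's formula \cite{mcshane} produces such an auditor with no loss. For vector outcomes, the closest results are Lipschitz extension theorems. Their loss $E$ is $O(\sqrt k)$ for $k$-dimensional targets (see \cite{rieffel}). For extension from $n$ points, it is $O(\sqrt{\log n})$ for Hilbert targets \cite{jl} and $O(\log n/\log\log n)$ for Banach targets \cite{leenaor}. Extension into $\ell_1$, studied in \cite{mm}, has advanced recently \cite{naor26,openai}; in particular, Naor \cite{naor26} obtained vertex cut sparsifiers of quality $O(\sqrt{\log n})$. Extending $g$ from a net of the population gives an auditor with parameter $O(E\delta)$, but only within $O(E\epsilon)$ of the system. Since $E$ is unbounded \cite{jl,mm}, this route does not keep the tolerance at $O(\epsilon)$.

\item \emph{Partial Audits}: A human reviews only part of a population. For example, each participant in \cite{dressel} saw 50 of 1000 defendants. The finiteness principle of Fefferman and Shvartsman \cite{fs} implies that fair approvals of all batches of $2^k$ individuals can be merged at the same tolerance, with $\delta$ multiplied by a factor depending on $k$. We would like to know what small batches certify, and whether larger batches remove the loss.
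\end{enumerate}

This paper addresses all three difficulties in Theorem \ref{thm:main}, which determines the loss in the converse up to an absolute constant. To our knowledge, this trade-off and its independence of the batch size are new. Several tools come from metric geometry, and we credit them where they are used.

Section \ref{sec:comp} fixes the comparative notions. Section \ref{sec:nc} states the main theorem and its consequences for group fairness. Section \ref{sec:upper} constructs the auditor, and Section \ref{sec:lower} proves that the construction is optimal.

\section{Comparative Justice along Chains of Similar Individuals}\label{sec:comp}
Let $\X$ be a finite population with a pseudometric $\D$. Two individuals are \emph{similar}, written $x\sim x'$, if $\D(x,x')\le\kappa$. Let $h(x,x')$ be the distance in the resulting similarity graph, with $h=\infty$ between different components. Systems and auditors are maps from $\X$ to one of two outcome spaces $(\Y,d)$:
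\begin{itemize}
\item \emph{Randomized decisions}: $\Y$ is the set of probability vectors on $\{1,\dots,k\}$, and $d(p,q)=\frac12\|p-q\|_1$ is the total variation distance, as in \cite{dwork}.
\item \emph{Score vectors}: $\Y=\R^k$ and $d(p,q)=\|p-q\|_2$.
\end{itemize}
In both cases $\Y$ is convex and $d$ comes from a norm. Throughout, $\epsilon,\delta>0$.

\begin{defn}[Individual Fairness \cite{dwork,tn21}]
A map $f$ is $(\kappa,\delta)$-individually fair if $d(f(x),f(x'))\le\delta$ whenever $x\sim x'$.
\end{defn}

The conclusion of \cite{tn21} is too weak to be reversed. On the path $0\sim1\sim\dots\sim\ell$, the score $g(i)=(2\epsilon+\delta)i$ is $(\kappa,2\epsilon+\delta)$-individually fair. Yet any auditor within $K\epsilon$ of it has parameter at least $2\epsilon+\delta-2K\epsilon/\ell$. The following notion rules this out by granting the allowance $2\epsilon$ only once per chain.

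\begin{defn}[Chain Fairness]
A system $g$ is $(\epsilon,\delta)$-chain fair if
\begin{equation}
d(g(x),g(x'))\le2\epsilon+\delta\,h(x,x')\quad\text{for all }x,x'\in\X.
\end{equation}
\end{defn}

For group notions we use randomized decisions. Let $(x,A,y)$ be a random individual, protected attribute and true label. Given $x$, the decision $\hat g$ is drawn from $g(x)$, independently of $(A,y)$.

\begin{defn}[Group Disparities]
The disparities $\mathrm{SP}(g)$, $\mathrm{EO}(g)$ and $\mathrm{CAL}(g)$ in statistical parity, equal opportunity and calibration are the largest differences between two groups $a$ in, respectively,
\[
\PP[\hat g=i\mid A=a]\ \ (1\le i\le k),\qquad \PP[\hat g=1\mid y=1,A=a],\qquad \PP[y=1\mid\hat g=1,A=a].
\]
Each is defined when its conditioning events have positive probability.
\end{defn}

\section{Non-Comparative Fairness in Crowd Judgements}\label{sec:nc}
We use the notion of \cite{tn21} with a non-strict inequality. We also introduce a weaker version, in which different batches may be approved by different auditors.

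\begin{defn}[Noncomparative Fairness \cite{tn21}]
A system $g$ is $\epsilon$-noncomparatively fair with respect to $f$ if $d(g(x),f(x))\le\epsilon$ for all $x\in\X$. We then say that $f$ is within $\epsilon$ of $g$.
\end{defn}

\begin{defn}[Crowd Fairness]
A system $g$ is $(\epsilon,\delta,r)$-crowd fair if, for every $S\subseteq\X$ with $|S|\le r$, some $(\kappa,\delta)$-individually fair $f_S:\X\to\Y$ satisfies $d(g(x),f_S(x))\le\epsilon$ for all $x\in S$.
\end{defn}

\subsection{Relation with Individual Fairness}
The first proposition is elementary. It weakens the hypothesis of \cite[Proposition 1]{tn21} and strengthens its conclusion, which is the case $h\le1$, so that the two become equivalent.

\begin{prop}\label{prop:pair}
A system is $(\epsilon,\delta,2)$-crowd fair if and only if it is $(\epsilon,\delta)$-chain fair.
\end{prop}
\begin{proof}
Let $f$ be a fair auditor for $\{x,x'\}$. Summing along a shortest chain gives $d(f(x),f(x'))\le\delta h(x,x')$, and the triangle inequality gives chain fairness.

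Conversely, fix $x,x'$, let $\ell=d(g(x),g(x'))$, and let $\Gamma:[0,\ell]\to\Y$ be the unit-speed segment from $g(x)$ to $g(x')$. The auditor $f(z)=\Gamma(\min\{\ell,\epsilon+\delta h(x,z)\})$ is $(\kappa,\delta)$-individually fair. Its distance from $g$ is at most $\epsilon$ at $x$, and is $(\ell-\epsilon-\delta h(x,x'))_+\le\epsilon$ at $x'$.
\end{proof}

For a chain fair real score, McShane's formula $f(x)=\epsilon+\min_z[g(z)+\delta h(x,z)]$ gives a single $(\kappa,\delta)$-individually fair auditor within $\epsilon$ of $g$. Our main theorem determines what happens with $k$ coordinates.

\begin{thm}\label{thm:main}
There are absolute constants $c_0,C_0>0$ such that the following holds in both outcome spaces. Let $0<\delta\le\epsilon$ and $K>2$, let $k\ge2$ and $n\ge2K$ be integers, and put
\begin{equation}
\Psi=\sqrt{\min\Big\{\frac\epsilon\delta,\ k,\ \frac{\ln n}{\ln K}\Big\}},\qquad\tau=\min\{1,K-2\}.
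\end{equation}
\begin{enumerate}[label=(\alph*)]
\item Every $(\epsilon,\delta)$-chain fair system with at most $n$ distinct outcomes is $K\epsilon$-noncomparatively fair with respect to some $(\kappa,C_0\tau^{-4}\Psi\delta)$-individually fair auditor.
\item Let $r\ge2$ be any integer. For randomized decisions, assume $K\epsilon\le1/24$. There are a population and an $(\epsilon,\delta,r)$-crowd fair system with at most $n$ distinct outcomes, such that every $(\kappa,\delta')$-individually fair auditor within $K\epsilon$ of the system has $\delta'\ge c_0\Psi\delta$.
\end{enumerate}
\end{thm}

Parts (a) and (b) are proved in Sections \ref{sec:upper} and \ref{sec:lower}. By Proposition \ref{prop:pair}, part (a) applies to crowd fair systems for every $r\ge2$. Hence the two bounds match up to an absolute constant for all $K\ge3$. Some restriction on $K\epsilon$ is needed in (b), because total variation never exceeds $1$.

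As an illustration, consider a bank that assigns each applicant a lottery over $k$ loan products. Suppose that every pair of applicants passes review by some fair auditor at tolerance $\epsilon$. The bank may still treat similar applicants $2\epsilon$ apart, however small $\delta$ is. By part (a), changing each lottery by at most $3\epsilon$ brings all such differences down to $O(\sqrt{\epsilon\delta})$, for any number of products. By part (b), this is the best general guarantee, even if the auditors review much larger batches.

The requirement $K>2$ cannot be replaced by a smaller constant.

\begin{prop}
For randomized decisions and $\epsilon\le1/2$, there is a system that is $(\epsilon,\delta)$-chain fair for every $\delta>0$ and has the following property. For every $K\ge0$, each $(\kappa,\delta')$-individually fair auditor within $K\epsilon$ of it has $\delta'\ge(2-2/k-K)\epsilon$.
\end{prop}
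\begin{proof}
Take $k$ mutually similar individuals, and let $g(i)=(1-2\epsilon)u+2\epsilon e_i$, where $u$ is uniform and $e_i$ is the $i$th unit vector. Distinct outcomes are $2\epsilon$ apart. Given an auditor $f$, choose $i$ with $f(1)_i\le1/k$. Then $2\epsilon(1-1/k)\le d(f(1),g(i))\le\delta'+K\epsilon$.
\end{proof}

Thus, as $\delta\to0$, the achievable $\delta'$ tends to zero uniformly in $k$ when $K>2$. It stays of order $\epsilon$ when $K<2$ and $k$ is large.

\subsection{Relation with Group Fairness}
For randomized decisions, the constant $M$ assumed in \cite{tn21} can be computed by a routine estimate, in the spirit of \cite{mangold}.

\begin{prop}\label{prop:group}
If $f$ is within $\eta$ of $g$, then $|\mathrm{SP}(f)-\mathrm{SP}(g)|\le2\eta$ and $|\mathrm{EO}(f)-\mathrm{EO}(g)|\le2\eta$. If $\sigma=\min_a\PP[\hat g=1\mid A=a]>\eta$, then also $|\mathrm{CAL}(f)-\mathrm{CAL}(g)|\le2\eta/\sigma$.
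\end{prop}
\begin{proof}
We have $|f(x)_i-g(x)_i|\le\eta$, and taking conditional expectations proves the first two claims. The value $v=\PP[y=1\mid\hat f=1,A=a]$ is defined because $\sigma>\eta$. Since $\E[(\mathbf 1_{y=1}-v)f(x)_1\mid A=a]=0$,
\[
\big|\PP[y=1\mid\hat g=1,A=a]-v\big|=\frac{\big|\E[(\mathbf 1_{y=1}-v)(g(x)_1-f(x)_1)\mid A=a]\big|}{\PP[\hat g=1\mid A=a]}\le\frac\eta\sigma.
\]
Applying this to two groups proves the last claim.
\end{proof}

Taking $K=3$ and $\eta=3\epsilon$ gives one auditor for all four notions.

\begin{cor}[to Theorem \ref{thm:main}]
Let $\delta\le\epsilon$. Every $(\epsilon,\delta)$-chain fair system $g$ with randomized decisions is within $3\epsilon$ of an auditor that is $(\kappa,C_0\min\{\sqrt{\epsilon\delta},\sqrt k\,\delta\})$-individually fair. The auditor's disparities exceed those of $g$ by at most $6\epsilon$ for statistical parity and equal opportunity, and by at most $6\epsilon/\sigma$ for calibration if $\sigma>3\epsilon$.
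\end{cor}

One might hope that a system with exact parity has a fair auditor with exact parity. However, a loss of order $\epsilon$ is necessary, even for two decisions.

\begin{prop}
Let $k=2$, $\delta\le\epsilon$, $K\ge1$ and $K\epsilon\le1/8$. There is an $(\epsilon,\delta)$-chain fair $g$ with $\mathrm{SP}(g)=0$ such that every $(\kappa,\delta')$-individually fair $f$ within $K\epsilon$ of $g$ has $\mathrm{SP}(f)\ge\epsilon/2-\delta'$.
\end{prop}
\begin{proof}
Identify an outcome with its probability of decision $1$. Let $\ell=\lfloor1/\delta\rfloor$ and $j=\lfloor2\epsilon/\delta\rfloor$, so that $\epsilon\le j\delta\le2\epsilon$ and $j\le\ell$. Take the uniform distribution on pairs $(i,a)$ with $0\le i\le\ell$ and group $a\in\{0,1\}$. Place $(i,a)$ at position $i+aj$ on the line, let $\D$ be the distance between positions, and let $\kappa=1$. The system $g(i,a)=i\delta$ has exact parity. It is chain fair because $|i-i'|\le h((i,a),(i',a'))+j$.

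For $0\le i\le\ell-j$, similarity gives $f(i,1)-f(i+j,0)\ge-\delta'$. For $0\le i<j$,
\[
f(\ell+1-j+i,1)-f(i,0)\ge(\ell+1)\delta-2\epsilon-2K\epsilon\ge(\ell+1)\delta/2.
\]
These pairs match the two groups perfectly. Averaging over them gives $\mathrm{SP}(f)\ge j\delta/2-\delta'$.
\end{proof}

\section{Construction of Fair Auditors}\label{sec:upper}
In this section $g$ is $(\epsilon,\delta)$-chain fair, $\delta\le\epsilon$, $K>2$, and $\gamma=\tau^2/100$. Put $s=1$ for randomized decisions and $s=2$ for score vectors. For each individual we choose a distribution over candidate outcomes, and then convert it into a single outcome.

\subsection{Aggregating Candidate Outcomes}
For randomized decisions, we average indicator functions in a Hilbert space and then apply a nonlinear rounding. Passing through Hilbert space and undoing the square root nonlinearly is an idea found in recent work on $L_1$; see \cite{naor26,cwx} and also \cite{openai}. The version below returns a probability vector and loses only a factor $1/(1-\gamma)$ in accuracy.

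For a finitely supported distribution $\nu$ on $\Y$, write $\bar d(\nu,q)=\sum_p\nu(p)d(p,q)$.

\begin{lem}\label{lem:round}
There are a map $\Phi$ from $\Y$ into a Hilbert space with $\|\Phi(p)-\Phi(q)\|^2=d(p,q)^s$, and a rule $\nu\mapsto R(\nu)\in\Y$, with the following properties. Writing $F_\nu=\sum_p\nu(p)\Phi(p)$, for all $\nu,\nu'$ and $q\in\Y$,
\begin{align}
d(R(\nu),q)&\le\bar d(\nu,q)/(1-\gamma),\label{eq:R1}\\
d(R(\nu),R(\nu'))&\le\|F_\nu-F_{\nu'}\|\cdot
\begin{cases}4\sqrt{(\bar d(\nu,q)+\bar d(\nu',q))/\gamma},&s=1,\\1,&s=2.\end{cases}\label{eq:R2}
\end{align}
\end{lem}
\begin{proof}
For $s=2$, take $\Phi(p)=p$ and $R(\nu)=F_\nu$.

For $s=1$, let $\mu$ be one half of the product of counting and Lebesgue measure on $\{1,\dots,k\}\times[0,1]$. Define $\Phi(p)\in L_2(\mu)$ by $\Phi(p)(i,u)=\mathbf 1_{u\le p_i}$. Then
\[
\|\Phi(p)-\Phi(q)\|^2=\int|\Phi(p)-\Phi(q)|\,d\mu=d(p,q).
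\]
Let $\phi$ equal $0$ on $[0,\gamma]$, equal $1$ on $[1-\gamma,1]$, and be affine in between. Put $v_i=\int_0^1\phi(F_\nu(i,u))\,du$ and $R(\nu)=\Pi(v)$, where
\[
\Pi(v)=\begin{cases}v/\|v\|_1,&\|v\|_1\ge1,\\ v+(1-\|v\|_1)e_1,&\|v\|_1\le1.\end{cases}
\]

The function $F_\nu-\Phi(q)$ has integral zero and $L_1$ norm at most $\bar d(\nu,q)$. Its positive and negative parts therefore each have integral at most $\bar d(\nu,q)/2$. Moreover, $\phi(t)\le t/(1-\gamma)$ and $1-\phi(t)\le(1-t)/(1-\gamma)$. Since $\Phi(q)$ takes values in $\{0,1\}$, for either sign we get
\[
\sum_i(v_i-q_i)_\pm\le2\int(\phi(F_\nu)-\Phi(q))_\pm\,d\mu\le\frac{\bar d(\nu,q)}{1-\gamma}.
\]
Either $\Pi(v)\le v$ or $\Pi(v)\ge v$ coordinatewise. As $d(p,q)=\sum_i(p_i-q_i)_+=\sum_i(p_i-q_i)_-$ for probability vectors, \eqref{eq:R1} follows.

On each of its two regions in the nonnegative orthant, $\Pi$ is $2$-Lipschitz in $\ell_1$ by the triangle inequality. Splitting a segment where $\|v\|_1=1$ shows that it is $2$-Lipschitz on the whole orthant. Hence
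\[
d(R(\nu),R(\nu'))\le\|v-v'\|_1\le2\int|\phi(F_\nu)-\phi(F_{\nu'})|\,d\mu.
\]
The integrand is at most $2|F_\nu-F_{\nu'}|$. It vanishes unless $|F_\nu-\Phi(q)|>\gamma$ or $|F_{\nu'}-\Phi(q)|>\gamma$. By Markov's inequality, this set has measure at most $(\bar d(\nu,q)+\bar d(\nu',q))/\gamma$. The Cauchy--Schwarz inequality gives \eqref{eq:R2}.
\end{proof}

Define the cost of outcome $p$ for individual $x$ by
\[
c_x(p)=\min_{z\in\X}\big[\delta h(x,z)+d(g(z),p)\big].
\]
The choice $z=x$, chain fairness and the triangle inequality give
\begin{equation}\label{eq:cost}
0\le c_x(p)\le d(g(x),p)\le c_x(p)+2\epsilon,\qquad|c_x(p)-c_{x'}(p)|\le\delta\ \text{ if }x\sim x'.
\end{equation}
In particular,
\begin{equation}\label{eq:var}
\|\Phi(p)-\Phi(g(x))\|^2\le2c_x(p)^s+8\epsilon^s.
\end{equation}
Given distributions $\nu_x$, write $b_x=\sum_p\nu_x(p)c_x(p)^s$. If $s=1$ and $x\sim x'$, then \eqref{eq:cost} and $\delta\le\epsilon$ give
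\begin{equation}\label{eq:two}
\bar d(\nu_x,g(x))+\bar d(\nu_{x'},g(x))\le b_x+b_{x'}+5\epsilon.
\end{equation}

\begin{lem}\label{lem:tol}
Let $\nu_{x,0},\dots,\nu_{x,J-1}$ be distributions whose costs $b_{x,j}$ have average at most $10K\gamma\epsilon^s$. Then $f(x)=\frac1J\sum_jR(\nu_{x,j})$ satisfies $d(f(x),g(x))\le K\epsilon$.
\end{lem}
\begin{proof}
By \eqref{eq:R1}, \eqref{eq:cost} and Jensen's inequality,
\[
d(f(x),g(x))\le\frac{2+(K\tau^2/10)^{1/s}}{1-\gamma}\,\epsilon.
\]
If $K\le4$, the numerator is at most $2+0.64\tau$, while $K(1-\gamma)\ge(2+\tau)(1-\gamma)\ge2+0.97\tau$. If $K\ge4$, the numerator is at most $K/2+K/6\le K(1-\gamma)$.
\end{proof}

\subsection{A Bound Independent of the Number of Outcomes}
The first construction trades cost against variance. This use of variance is familiar from proofs of the Kirszbraun and Minty extension theorems \cite{minty}.

\begin{prop}\label{prop:sqrt}
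Some $(\kappa,10\gamma^{-1}\sqrt{\epsilon\delta})$-individually fair auditor is within $K\epsilon$ of $g$.
\end{prop}
\begin{proof}
Among distributions on $g(\X)$, let $\nu_x$ minimize
\[
Q_x(\nu)=\sum_p\nu(p)c_x(p)^s-\gamma V(\nu),\qquad V(\nu)=\sum_p\nu(p)\|\Phi(p)\|^2-\|F_\nu\|^2,
\]
and let $f(x)=R(\nu_x)$. The point mass at $g(x)$ has value $0$, so $b_x\le\gamma V(\nu_x)$. The variance is at most the second moment about $\Phi(g(x))$, so \eqref{eq:var} gives $b_x\le\gamma(2b_x+8\epsilon^s)$. Hence $b_x\le9\gamma\epsilon^s$, and Lemma \ref{lem:tol} applies with $J=1$.

The function $Q_x$ is linear in $\nu$ apart from the term $\gamma\|F_\nu\|^2$. First-order optimality therefore gives $Q_x(\nu)\ge Q_x(\nu_x)+\gamma\|F_\nu-F_{\nu_x}\|^2$. Adding this inequality for two individuals $x\sim x'$, we obtain
\[
2\gamma\|F_{\nu_x}-F_{\nu_{x'}}\|^2\le\sum_p\nu_x(p)\big(c_{x'}(p)^s-c_x(p)^s\big)+\sum_p\nu_{x'}(p)\big(c_x(p)^s-c_{x'}(p)^s\big).
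\]
If $s=2$, the first sum is at most $\delta(2\sqrt{b_x}+\delta)\le2\epsilon\delta$, and the second is likewise at most $2\epsilon\delta$. Thus $d(f(x),f(x'))\le\sqrt{2\epsilon\delta/\gamma}$. If $s=1$, each sum is at most $\delta$. Then \eqref{eq:R2} and \eqref{eq:two} give
\[
d(f(x),f(x'))\le4\sqrt{\delta/\gamma}\sqrt{6\epsilon/\gamma}\le10\gamma^{-1}\sqrt{\epsilon\delta}.\qedhere
\]
\end{proof}

\subsection{Bounds in Terms of Dimension and Distinct Outcomes}
The second construction adds Gaussian noise to the exponential mechanism \cite{mt}. We control it through the integration by parts behind the Steiner point and its functional version \cite{sellke}. Averaging over scales so that logarithmic growth ratios telescope follows \cite{fhrt,leenaor}.

\begin{prop}\label{prop:gibbs}
Let $P\subseteq g(\X)$ be nonempty, let $\Lambda>0$, and let $J$ be an integer with $1\le J\le\log_2K$. Put
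\[
Z_x(\beta)=\sum_{p\in P}e^{-\beta c_x(p)^s},\qquad\beta_j=\frac{2^{-j}\Lambda}{\gamma\epsilon^s}.
\]
If $\ln(Z_x(\beta_J)/Z_x(\beta_0))\le J\Lambda$ for every $x$, then some $(\kappa,10\gamma^{-3/2}\sqrt\Lambda\,\delta)$-individually fair auditor is within $K\epsilon$ of $g$.
\end{prop}
\begin{proof}
Fix $\beta>0$ and let $t=\sqrt{\gamma\beta}$. Let $\theta$ be a standard Gaussian vector in the finite-dimensional span of $\Phi(g(\X))$. Define
\[
W_x(\theta)=\ln\sum_{p\in P}e^{t\langle\theta,\Phi(p)\rangle-\beta c_x(p)^s},\qquad\pi_x(p)=e^{t\langle\theta,\Phi(p)\rangle-\beta c_x(p)^s-W_x(\theta)}.
\]
Then $\pi_x$ is a random distribution on $P$. Let $\nu_x=\E\pi_x$.

\emph{Cost at one scale.} Put $\xi_p=t\langle\theta,\Phi(p)-\Phi(g(x))\rangle$. Jensen's inequality under $\pi_x$ gives
\[
\frac\beta4\sum_p\pi_x(p)c_x(p)^s\le\ln\sum_pe^{\xi_p-\frac34\beta c_x(p)^s}-\ln\sum_pe^{\xi_p-\beta c_x(p)^s}.
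\]
By \eqref{eq:var}, $\E e^{\xi_p}\le\exp(\gamma\beta c_x(p)^s+4\gamma\beta\epsilon^s)$. By concavity of the logarithm and $\gamma\le1/4$, the first logarithm has expectation at most $4\gamma\beta\epsilon^s+\ln Z_x(\beta/2)$. The second logarithm is convex in the centered vector $(\xi_p)$, so its expectation is at least $\ln Z_x(\beta)$. Therefore
\begin{equation}\label{eq:onecost}
\beta b_x\le16\gamma\beta\epsilon^s+4\ln\frac{Z_x(\beta/2)}{Z_x(\beta)}.
\end{equation}

\emph{Stability at one scale.} The gradient $\nabla W_x=t\sum_p\pi_x(p)\Phi(p)$ is bounded. Gaussian integration by parts gives $tF_{\nu_x}=\E\nabla W_x=\E[\theta W_x]$. Pairing with a unit vector and applying Cauchy--Schwarz, we get
\begin{equation}\label{eq:stein}
t\,\|F_{\nu_x}-F_{\nu_{x'}}\|\le\big(\E(W_x-W_{x'})^2\big)^{1/2}.
\end{equation}
Let $x\sim x'$. If $s=1$, then $|W_x-W_{x'}|\le\beta\delta$ by \eqref{eq:cost}. If $s=2$, Jensen's inequality gives
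\[
W_x-W_{x'}=-\ln\sum_p\pi_x(p)e^{-\beta(c_{x'}(p)^2-c_x(p)^2)}\le\beta\delta\Big(2\sum_p\pi_x(p)c_x(p)+\delta\Big),
\]
and the same holds with $x$ and $x'$ exchanged. Since $\E(\sum_p\pi_x(p)c_x(p))^2\le b_x$, the right side of \eqref{eq:stein} is then at most
\[
\beta\delta\big(2\sqrt{b_x}+2\sqrt{b_{x'}}+\epsilon\big)\le3\beta\delta\sqrt{b_x+b_{x'}+\epsilon^2}.
\]
Using \eqref{eq:R2}, and \eqref{eq:two} when $s=1$, in both cases we obtain
\begin{equation}\label{eq:onestab}
d(R(\nu_x),R(\nu_{x'}))\le\frac{4\delta}\gamma\sqrt{\beta(b_x+b_{x'}+5\epsilon^s)}.
\end{equation}

\emph{Averaging the scales.} Let $\nu_{x,j}$ and $b_{x,j}$ correspond to $\beta=\beta_j$, and let $f(x)=\frac1J\sum_{j=0}^{J-1}R(\nu_{x,j})$. We have $\gamma\beta_j\epsilon^s\le\Lambda$, and the logarithms in \eqref{eq:onecost} telescope. Hence
\[
\frac1J\sum_{j=0}^{J-1}\beta_jb_{x,j}\le20\Lambda.
\]
The average of the $b_{x,j}$ is thus at most $20\Lambda/\beta_{J-1}=10\cdot2^J\gamma\epsilon^s\le10K\gamma\epsilon^s$, so Lemma \ref{lem:tol} applies. Finally, for $x\sim x'$, \eqref{eq:onestab} and concavity of the square root give
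\[
d(f(x),f(x'))\le\frac{4\delta}\gamma\sqrt{40\Lambda+5\Lambda/\gamma}\le10\gamma^{-3/2}\sqrt\Lambda\,\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
It suffices to give an auditor for each of the three terms in $\Psi$. Proposition \ref{prop:sqrt} handles the first.

For the third term, take $P=g(\X)$, so that $1\le Z_x(\beta)\le n$. Proposition \ref{prop:gibbs} applies with $J=\lfloor\log_2K\rfloor$ and $\Lambda=(\ln n)/J\le2\ln n/\ln K$.

For the second term, take $J=1$ and $\Lambda=2k\ln(26/\gamma)$. Let $P$ be a maximal subset of $g(\X)$ with pairwise distances greater than $\gamma\epsilon/2$. Some $p\in P$ has $c_x(p)\le\gamma\epsilon/2$, so $Z_x(\beta_0)\ge e^{-\Lambda/2}$. For an integer $i\ge0$, the points of $P$ with $i\epsilon\le c_x(p)<(i+1)\epsilon$ lie within $(i+3)\epsilon$ of $g(x)$. Comparing volumes of norm balls in $\R^k$, their number is at most $(1+4(i+3)/\gamma)^k\le(13e^i/\gamma)^k$. Each of them has $\beta_1c_x(p)^s\ge2ki$. Therefore
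\[
Z_x(\beta_1)\le(13/\gamma)^k\sum_{i\ge0}e^{-ki}\le(26/\gamma)^k=e^{\Lambda/2},
\]
and Proposition \ref{prop:gibbs} applies again.

In all three cases the prefactor is $O\big(\gamma^{-3/2}\sqrt{\ln(26/\gamma)}\big)=O(\tau^{-4})$.
\end{proof}

\section{Worst-Case Analysis and Tightness}\label{sec:lower}
We now assume the hypotheses of Theorem \ref{thm:main}(b), and put $\epsilon_0=\epsilon/4$, $\delta_0=\delta/4$ and $\alpha=24K\epsilon$. We first build a chain fair system that has no good auditor. We then enlarge its population so that no batch of $r$ individuals reveals the obstruction.

\subsection{A Chain Fair System without a Good Auditor}
The construction follows the linearization method of \cite{lind,jl}, with nearly Euclidean subspaces of $\ell_1$ in the spirit of \cite{fjs,mm}. We use the following known fact of Kashin type \cite{kashin}, whose standard proof we include.

\begin{lem}\label{lem:kashin}
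There is an absolute integer $C_1\ge1$ such that, for every $m\ge1$ and $N=C_1m$, some $B\in\{-1,1\}^{N\times m}$ satisfies $\|Bv\|_1\ge\frac N3\|v\|_2$ for all $v\in\R^m$.
\end{lem}
\begin{proof}
Choose independent uniform signs, and fix a unit vector $v$. The coordinates of $Bv$ are independent and subgaussian with an absolute constant. They have second moment $1$ and fourth moment at most $3$, so by H\"older's inequality their absolute values have mean in $[1/\sqrt3,1]$. By Hoeffding's inequality for subgaussian variables \cite{vershynin}, $\|Bv\|_1/N\in[0.5,1.08]$ except with probability $2e^{-c_1N}$, where $c_1>0$ is absolute.

For large $C_1$, some $B$ satisfies this on a $0.1$-net of the unit sphere with at most $21^m$ points. The maximum of $\|Bv\|_1/N$ on the sphere is then at most $1.08/0.9=1.2$. Hence its minimum is at least $0.5-0.12>1/3$.
\end{proof}

\begin{prop}\label{prop:base}
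Let $m\ge1$ be an integer with $2m\le k$, $2C_1m\delta\le\epsilon$ and $K^{8m}\le n$. There is an $(\epsilon_0,\delta_0)$-chain fair system $g_0$ whose set of outcomes has size at most $n$ and diameter at most $\alpha$, such that every $(\kappa,\delta')$-individually fair auditor within $K\epsilon$ of $g_0$ has $\delta'\ge\delta\sqrt m/36$.
\end{prop}
\begin{proof}
\emph{Coordinates.} There are maps $\iota:[-1,1]^m\to\Y$ and $T:\Y\to\R^m$ with
\begin{equation}\label{eq:iota}
d(\iota(v),\iota(v'))\le\frac{\alpha\|v-v'\|_2}{2\sqrt m},\qquad\|Tp-Tp'\|_1\le2d(p,p'),\qquad T\iota(v)=\frac{\alpha v}m.
\end{equation}
For randomized decisions, where $\alpha\le1$, take $\iota(v)_{2i-1}=(1+\alpha v_i)/(2m)$, $\iota(v)_{2i}=(1-\alpha v_i)/(2m)$ and $(Tp)_i=p_{2i-1}-p_{2i}$. For score vectors, take $\iota(v)_i=\alpha v_i/(2\sqrt m)$ and $(Tp)_i=2p_i/\sqrt m$. Here $1\le i\le m$, and the remaining coordinates of $\iota(v)$ are zero.

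Take $B$ and $N$ from Lemma \ref{lem:kashin}, and let $\lambda=3\alpha/(2\delta_0N\sqrt m)$. Then
\begin{equation}\label{eq:dom}
d(\iota(v),\iota(v'))\le\delta_0\|\lambda Bv-\lambda Bv'\|_1.
\end{equation}

\emph{The system.} Call $v\in[-1,1]^m$ a witness for $x\in\mathbb Z^N$ if $\|x-\lambda Bv\|_\infty\le1$. Let $\X_0$ be the finite set of lattice points that have a witness, with $\D(x,x')=\|x-x'\|_1$ and $\kappa=1$. For each $x$, choose a witness $v_x$ and round its coordinates to the nearest multiples of $1/\lceil48K\rceil$. Call the result $w_x$, and let $g_0(x)=\iota(w_x)$. There are at most $(96K+3)^m\le K^{8m}\le n$ outcomes. By \eqref{eq:iota}, their diameter is at most $\alpha$, and $d(g_0(x),\iota(v_x))\le\epsilon_0/2$.

For any witnesses $v,v'$ of $x,x'$, \eqref{eq:dom} gives
\[
d(\iota(v),\iota(v'))\le\delta_0(\|x-x'\|_1+2N)\le\delta_0h(x,x')+\epsilon_0.
\]
Thus $g_0$ is $(\epsilon_0,\delta_0)$-chain fair. Taking $x'=x$ also shows that $d(g_0(x),\iota(v))\le3\epsilon_0/2\le K\epsilon$ for every witness $v$ of $x$.

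\emph{The auditor.} Let $f$ be $(\kappa,\delta')$-individually fair and within $K\epsilon$ of $g_0$. For every witness $v$ of $x$,
\begin{equation}\label{eq:near}
\|Tf(x)-\alpha v/m\|_1\le4K\epsilon=\alpha/6.
\end{equation}
Extend $Tf$ by zero to $\mathbb Z^N$, and let $u:\R^N\to\R^m$ be its multilinear interpolation on unit cubes. The map $U(v)=u(\lambda Bv)$ is Lipschitz.

Since no row of $B$ is zero, for almost every $v\in[-1,1]^m$ the point $\lambda Bv$ lies in the interior of a unit cube. Then $v$ is a witness for every vertex of this cube. Hence $\|U(v)-\alpha v/m\|_1\le\alpha/6$ by \eqref{eq:near}. Also, $\partial_ju(\lambda Bv)$ is a convex combination of differences $Tf(x+e_j)-Tf(x)$ between similar individuals, so $\|\partial_ju(\lambda Bv)\|_1\le2\delta'$.

Let $v$ be uniform on $[-1,1]^m$. Since $\E\|v\|_2^2=m/3$ and $\|v\|_\infty\le1$,
\[
\E\langle v,U(v)\rangle\ge\alpha/3-\alpha/6=\alpha/6.
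\]
On the other hand, integration by parts in each coordinate and $|B_{ji}|=1$ give
\[
\E\langle v,U(v)\rangle=\E\sum_{i=1}^m\frac{1-v_i^2}2\,\partial_iU_i(v)\le\frac\lambda2\,\E\sum_{j=1}^N\|\partial_ju(\lambda Bv)\|_1\le\lambda N\delta'=\frac{3\alpha\delta'}{2\delta_0\sqrt m}.
\]
Therefore $\delta'\ge\delta_0\sqrt m/9=\delta\sqrt m/36$.
\end{proof}

\subsection{Hiding the Obstruction from Every Batch}
We pass to a covering graph with no short cycles, a standard device for separating local from global structure. In this graph each batch has a tree-like neighbourhood, on which a fair auditor is easy to build.

\begin{prop}\label{prop:cover}
Under the hypotheses of Proposition \ref{prop:base}, for every $r\ge2$ there is an $(\epsilon,\delta,r)$-crowd fair system $g$ with at most $n$ outcomes, such that every $(\kappa,\delta')$-individually fair auditor within $K\epsilon$ of $g$ has $\delta'\ge\delta\sqrt m/36$.
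\end{prop}
\begin{proof}
\emph{The population.} Let $L=\lceil\alpha/\delta_0\rceil$ and $L'=r(2L+1)$. Orient each edge $e$ of the similarity graph on $\X_0$. Choose a finite group $G$ with generators $\omega_e$, one per edge, in which no nonempty reduced word of length at most $L'$ is the identity. To obtain one, let each letter act by right multiplication as a partial bijection of the reduced words of length at most $L'$, and extend it to a permutation. Every nonempty reduced word of length at most $L'$ then moves the empty word.

Let $\X=\X_0\times G$. For each oriented edge $e=(x,x')$ and each $\omega\in G$, join $(x,\omega)$ to $(x',\omega\omega_e)$. Let $\D=1$ on joined pairs and $\D=2$ on other distinct pairs, with $\kappa=1$. A cycle in this graph spells a nonempty reduced word equal to the identity, so every cycle is longer than $L'$. Put $g(x,\omega)=g_0(x)$. Chains project to chains, so $g$ is $(\epsilon_0,\delta_0)$-chain fair.

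\emph{No good auditor.} Let $f$ be $(\kappa,\delta')$-individually fair and within $K\epsilon$ of $g$. The average $\bar f(x)=|G|^{-1}\sum_\omega f(x,\omega)$ is within $K\epsilon$ of $g_0$. Each edge of $\X_0$ lifts to a perfect matching between two fibres, so $\bar f$ is $(\kappa,\delta')$-individually fair. Proposition \ref{prop:base} gives the bound on $\delta'$.

\emph{Every batch is approved.} Let $1\le|S|\le r$ and $\mathcal N=\{z:h(z,S)\le L\}$. Breadth-first search from $S$ partitions $\mathcal N$ into at most $r$ trees of depth at most $L$. Suppose that the graph induced on $\mathcal N$ had a cycle. Contracting these trees would leave a multigraph with a cycle, possibly a loop, of length at most $r$. Expanding it would give a cycle of length at most $L'$, which is impossible. Hence $\mathcal N$ induces a forest.

Root each component of this forest. Let $z^{(i)}$ be the $i$th ancestor of $z$, where a root is its own parent. With $\ell=\lceil\epsilon/\delta\rceil$, define $f_1(z)=\frac1\ell\sum_{i=0}^{\ell-1}g(z^{(i)})$. Chain fairness gives
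\[
d(f_1(z),g(z))\le2\epsilon_0+(\ell-1)\delta_0\le3\epsilon_0,\qquad d(f_1(z),f_1(z^{(1)}))=\frac{d(g(z),g(z^{(\ell)}))}\ell\le3\delta_0.
\]
Fix an outcome $p_0$ of $g$, and let $\chi(z)=(1-h(z,S)/L)_+$. Define $f_S=\chi f_1+(1-\chi)p_0$ on $\mathcal N$, and $f_S=p_0$ elsewhere. Along an edge inside $\mathcal N$, the map $f_S$ changes by at most $3\delta_0+\alpha/L\le\delta$. On every other edge, both endpoints receive $p_0$. Thus $f_S$ is $(\kappa,\delta)$-individually fair, and on $S$ it is within $3\epsilon_0\le\epsilon$ of $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $C_2=\max\{8,2C_1\}$ and $m=\lfloor\Psi^2/C_2\rfloor$. If $m\ge1$, the hypotheses of Proposition \ref{prop:base} hold and $m\ge\Psi^2/(2C_2)$. Proposition \ref{prop:cover} then gives the claim.

If $m=0$, then $\Psi<\sqrt{C_2}$, and it suffices to force $\delta'\ge\delta/6$. Let $j=\lceil3K/2\rceil\le n-1$ and $\ell=\lceil2j\epsilon/\delta\rceil\le4j\epsilon/\delta$. Take a unit-speed segment $\Gamma:[0,2j\epsilon]\to\Y$. It exists for randomized decisions because $2j\epsilon\le4K\epsilon\le1$. On the path $0\sim1\sim\dots\sim\ell$, the auditor $f_0(i)=\Gamma(2j\epsilon i/\ell)$ is $(\kappa,\delta)$-individually fair.

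Let $g(i)$ be a point nearest to $f_0(i)$ among $\Gamma(0),\Gamma(2\epsilon),\dots,\Gamma(2j\epsilon)$. Then $g$ has at most $n$ outcomes. It is within $\epsilon$ of $f_0$, and hence crowd fair for every $r$. Comparing the two endpoints, any $(\kappa,\delta')$-individually fair auditor within $K\epsilon$ of $g$ has $\ell\delta'\ge2j\epsilon-2K\epsilon\ge2j\epsilon/3$. Therefore $\delta'\ge\delta/6$.
\end{proof}

\section{Conclusion and Future Work}
We made the relation between non-comparative and individual fairness two-sided. Chain fairness is exactly what fair audits of pairs certify. It yields a single fair auditor at any tolerance $K\epsilon$ with $K>2$. For $K\ge3$, the worst-case loss in the auditor's fairness has order $\sqrt{\min\{\epsilon/\delta,k,\ln n/\ln K\}}$, and larger batches do not reduce it. The same auditor nearly preserves the system's group disparities.

These are worst-case results, and we have neither optimized the constants nor evaluated the constructions on data. The behaviour at $K=2$, the sharp dependence on $K-2$, and the corresponding threshold for score vectors are not determined here. It would also be useful to know the optimal loss for outcome metrics that reflect similarity between decisions, such as the earth mover's distance.

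\end{document}
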